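# On the complexity of generating Metric TSP instances with a large integrality gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the problems H-OPT and IH-OPT of Vercesi, Gualandi, Mastrolilli and Gambardella. Given a vertex of the subtour polytope, they ask for real, respectively integer, metric costs that make the vertex as cheap as possible while every tour stays long. H-OPT was known to be NP-hard under Turing reductions, by an argument that allows arbitrary objective vectors. We show that its decision version is strongly NP-complete on half-integer vertices, and that its value is NP-hard to approximate there within some constant factor. The same holds for the earlier problem OPT of Benoit and Boyd. On general vertices, finding an approximate solution of H-OPT is at least as hard as estimating the Metric TSP optimum, and no harder than finding an approximate tour, with arbitrarily small loss in the ratio. This excludes every ratio below 111/110 unless P = NP. Finally, we prove that IH-OPT is $\Sigma_2^p$-complete, again on half-integer vertices.

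## 1 Introduction

Exact solvers for integer programs rely on linear relaxations, and instances on which the relaxation is weak are natural tests for them. One way to obtain such instances is to fix a fractional solution and to optimize over the costs. This paper asks how difficult that optimization is.

The best studied case is the Metric Travelling Salesman Problem (TSP), whose standard relaxation is the Subtour Elimination Problem (SEP). Wolsey [21] bounded its integrality gap by $3/2$, Karlin, Klein and Oveis Gharan [12] showed that the gap is strictly smaller, and the conjectured value is $4/3$. Hougardy and Zhong [11] constructed instances that have a large gap and are also slow to solve. Benoit and Boyd [1] computed the gap for small sizes by solving one linear program, OPT, for each relevant vertex of the SEP polytope. Vercesi, Gualandi, Mastrolilli and Gambardella [20] relaxed OPT to a problem called H-OPT, and used its integer version IH-OPT to build a library of hard instances.

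The main theoretical result of [20] is its Lemma 3.1: H-OPT is NP-hard under Turing reductions. The proof passes from optimization to separation [10]. That step calls the optimization oracle on arbitrary linear objectives, so it does not cover the restriction to vertices, which are the inputs for which H-OPT is defined. It also gives no hardness of approximation. Related hardness results concern membership in the TSP polytope [17], membership in its graphical analogue [3], and the separation of comb inequalities [8]. For a vertex of the SEP polytope, however, membership in the TSP polytope is just a test of integrality. We know of no stronger hardness result for H-OPT than that of [20].

In this paper, we strengthen that result in three ways.

1. H-OPT and OPT are NP-complete under many-one reductions, with a constant gap, even on half-integer vertices (Theorem 3.1).
2. Every inapproximability bound for the Metric TSP optimum carries over to finding solutions of H-OPT and IH-OPT on vertices. Conversely, every approximation ratio for the Metric TSP carries over to H-OPT, up to an arbitrarily small loss (Theorem 4.1).
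3. IH-OPT is complete for the second level of the polynomial hierarchy, even on half-integer vertices (Theorem 5.1).

The paper is organized as follows. Section 2 defines the three problems. Section 3 encodes Boolean formulas as half-integer vertices. Section 4 turns arbitrary rational points of the SEP polytope into vertices with almost the same H-OPT value. Section 5 treats integer costs, and Section 6 lists the remaining questions.

## 2 Background material

Let $K_n=(V,E)$ be the complete graph on $n\ge3$ nodes. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(F)=\sum_{e\in F}x_e$. The SEP polytope is
$$P_{SEP}^n=\{x\in\mathbb R_+^E:\ x(\delta(v))=2\ \ \forall v\in V,\quad x(\delta(S))\ge2\ \ \forall\,\emptyset\ne S\subsetneq V\}.$$
A set $S$ is *tight* if $x(\delta(S))=2$. We reserve the word *vertex* for extreme points of this polytope. A point $x$ of the polytope is a vertex if no other point of it vanishes outside the support of $x$ and keeps all tight sets of $x$ tight.

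As in the programs of [1, 20], a *metric* is a vector $c\in\mathbb R_+^E$ that satisfies the triangle inequalities, so zero distances are allowed. Let $TOUR(c)$ be the least cost of a tour, and let $SUBT(c)$ be the minimum of $c\cdot y$ over $y\in P^n_{SEP}$. For $x\in P^n_{SEP}$ and a positive integer $\Delta$, the three problems are
$$\begin{aligned}
\text{H-OPT}(x)&=\min\{c\cdot x:\ c\text{ metric},\ TOUR(c)\ge1\},\\
\text{OPT}(x)&=\min\{c\cdot x:\ c\text{ metric},\ TOUR(c)\ge1,\ c\cdot x=SUBT(c)\},\\
\text{IH-OPT}(x,\Delta)&=\min\{c\cdot x:\ c\text{ integer metric},\ TOUR(c)\ge\Delta\}.
\end{aligned}$$
In [1], the last condition of OPT is expressed by complementary slackness. We abbreviate $\text{H-OPT}(x)$ to $H(x)$. A *$\rho$-approximation* is a polynomial-time algorithm that returns a rational feasible solution of cost at most $\rho$ times the optimum.

We use three elementary facts.

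**(F1)** If a multiset $F$ of edges forms a closed walk through all nodes, then $TOUR(c)\le c(F)$ for every metric $c$, by shortcutting.

**(F2)** Let $\sigma$ be the incidence vector of $\delta(v)$ for a fixed node $v$. It is a metric, and adding $\lambda\sigma$ to $c$ adds $2\lambda$ to $TOUR(c)$, $SUBT(c)$ and $c\cdot x$. The solution $\sigma/2$ and Wolsey's bound $TOUR(c)\le\frac32SUBT(c)$ give
$$\tfrac23\le H(x)\le\text{OPT}(x)\le1.$$
By scaling, $H(x)\,TOUR(c)\le c\cdot x$ for every metric $c$.

**(F3)** Replacing every $c_e$ by $\min\{c_e,\lambda\}$ preserves the triangle inequalities and the condition $TOUR(c)\ge\lambda$. Hence H-OPT has an optimal solution in $[0,1]^E$, and $|H(x)-H(y)|\le\|x-y\|_1$.

## 3 The Heuristic-OPT Problem on half-integer vertices

**Theorem 3.1.** *There is a constant $\varepsilon_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0)$, it is NP-hard under many-one reductions to distinguish the following cases for a half-integer vertex $x$:*

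- *(a) $1-\varepsilon\le H(x)\le\mathrm{OPT}(x)$;*
- *(b) $H(x)\le\mathrm{OPT}(x)\le1-\varepsilon_0$.*

*Given such a vertex and a rational $r$, deciding $H(x)\ge r$ and deciding $\mathrm{OPT}(x)\ge r$ are both strongly NP-complete.*

We first describe the construction and prove four lemmas about it.

A *clause* is a triple of Boolean variables, with repetitions allowed. It is satisfied if its three values are not all equal. A *formula* is a nonempty list of clauses, and it is *$b$-bounded* if no variable fills more than $b$ positions. From a formula $\Phi$ and an integer $k\ge1$ we build a point $x=x(\Phi,k)$, in time polynomial in $|\Phi|$ and $k$.

**The base graph.** The multigraph $G$ is a ring of *blocks*. Each block has two end nodes $w,w'$, and the node $w'$ of a block is the node $w$ of the next. There are two kinds of block.

- A *digon* consists of two parallel edges $ww'$.
- A *clause block* consists of a complete graph on four new nodes $a,p_1,p_2,p_3$, together with the edges $wa,\ wp_1,\ p_2w',\ p_3w'$. We call $ap_i$ its $i$-th *spoke*.

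Each row below partitions the edges of a clause block into two Hamiltonian $w$–$w'$ paths. Row $i$ separates the $i$-th spoke from the other two.
$$\begin{array}{ll}
w\,a\,p_1\,p_2\,p_3\,w',\qquad& w\,p_1\,p_3\,a\,p_2\,w';\\
w\,a\,p_2\,p_1\,p_3\,w',& w\,p_1\,a\,p_3\,p_2\,w';\\
w\,a\,p_3\,p_1\,p_2\,w',& w\,p_1\,a\,p_2\,p_3\,w'.
\end{array}\tag{1}$$

The ring has a clause block for every clause. For every variable $\xi$ it has a digon, one of whose edges is named $e_\xi$. The edges of all these blocks are *primary*. For every primary edge $f$, the ring has $2k$ further digons $\{f_j,\bar f_j\}$, $1\le j\le 2k$. The order of the blocks is arbitrary. Since $G$ is the union of two edge-disjoint Hamiltonian cycles, it is 4-regular and 4-edge-connected.

**The links.** The following pairs of edges of $G$ are called *links*:

- (L1) $e_\xi$ and the $i$-th spoke of a clause, whenever $\xi$ is in position $i$ of that clause;
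- (L2) $\{f,f_1\},\{f_1,f_2\},\dots,\{f_{2k},f\}$, for every primary edge $f$;
- (L3) $\{f_j,\bar f_j\}$, for every primary edge $f$ and every $j$.

Every edge belongs to a link. The links (L2) of $f$ form a cycle of odd length $2k+1$. These cycles will make $x$ a vertex, at a cost to the tours of only a factor $1+1/k$.

Each link receives a *gadget* of four new nodes $u_1,u_2,v_1,v_2$. This is a short version of the exclusive-or gadget of Garey, Johnson and Tarjan [9]. Replace every edge $e$ of $G$ by a path $W_e$ with the same ends, which passes through the gadgets of the links containing $e$ one after another. For a link $\{e,f\}$, one of $W_e,W_f$ traverses the gadget as $u_1v_1v_2u_2$, and the other as $v_1u_1u_2v_2$. Writing $\chi$ for incidence vectors, set
$$x=\tfrac12\sum_{e\in E(G)}\chi^{W_e}.$$

A support edge is *inner* if both its ends lie in one gadget, and *outer* otherwise. Each gadget node meets exactly one outer edge, and each outer edge lies on exactly one path. The *seven sets* of a link are the four singletons of its gadget, the pairs $\{u_1,v_1\}$ and $\{u_2,v_2\}$, and the whole gadget. Each of the two paths crosses each of these cuts exactly twice, so all seven sets are tight for $x$.

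**Lemma 3.2.** *Let $y$ vanish outside the support of $x$, and let $y(\delta(S))=2$ for the seven sets of a link $\{e,f\}$. Then the two outer edges of $W_e$ at this gadget have a common value $s$, those of $W_f$ have value $1-s$, and $s$ determines $y$ on the inner edges of the gadget.*

*Proof.* The equations for singletons and pairs give $y_{u_1v_1}=y_{u_2v_2}=1$. The outer edges at $u_1$ and $u_2$ therefore both have value $1-y_{u_1u_2}$, and those at $v_1$ and $v_2$ both have value $1-y_{v_1v_2}$. The equation for the whole gadget says that these two values add up to 1. ∎

**Lemma 3.3.** *The point $x$ is a half-integer vertex.*

*Proof.* The multigraph $2x$ is 4-regular. It arises from $G$ by inserting the gadgets one at a time. Each insertion replaces two distinct edges by two paths through the same four new nodes. We check that this preserves 4-edge-connectivity.

If a cut separates two old nodes, then every old crossing edge either survives or becomes a path that crosses the cut. Otherwise, one side of the cut consists of new nodes only, and each of the two paths enters and leaves that side. In both cases at least four edges cross. Thus $x$ lies in the SEP polytope.

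Now let $y$ vanish outside the support of $x$ and keep its tight sets tight. By Lemma 3.2, all outer edges of $W_e$ have a common value $s_e$, and $s_e+s_f=1$ for every link $\{e,f\}$. The odd cycles (L2) force the value $1/2$ for the primary edges and the edges $f_j$. The links (L3) then force it for the edges $\bar f_j$. The inner edges are determined too, so $y=x$. ∎

Given a metric $c$, call a clause *active* if $c(W_e)>0$ for at least one of its spokes $e$.

**Lemma 3.4.** *If some assignment satisfies all active clauses, then $TOUR(c)\le(1+1/k)\,c\cdot x$.*

*Proof.* We colour the edges of $G$ red and blue as follows.

- Colour $e_\xi$ red if $\xi$ is true and blue otherwise. Give its parallel edge the other colour.
- In an active clause, give each spoke the colour opposite to that of its partner in (L1). The three spokes do not all get the same colour, so a row of (1) extends this to one red and one blue Hamiltonian path of the block.
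- In an inactive clause, colour the two paths of any row of (1) red and blue.
- For a primary edge $f$, choose an index $j(f)$ that minimizes $c(W_{f_j})$. Ignore one link of (L2) containing $f_{j(f)}$. The remaining links of this cycle form a path, along which we alternate colours, in agreement with the colour of $f$. Give each $\bar f_j$ the colour opposite to $f_j$.

Both colour classes are Hamiltonian cycles of $G$. Let $R$ consist of the edges $f_{j(f)}$ and the spokes of inactive clauses. Every monochromatic link contains an edge of $R$, and
$$\sum_{e\in R}c(W_e)\le\frac1{2k}\sum_{e\in E(G)}c(W_e)=\frac{c\cdot x}{k}.$$

Take $W_e$ once for every red edge $e$, and twice for every blue edge $e\in R$. This multigraph is connected, has even degrees, and contains all nodes of $G$. It also contains every gadget, because a link without a red edge has a blue edge in $R$. The same holds with the colours exchanged. Applying (F1) to both multigraphs gives
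$$2\,TOUR(c)\le\sum_{e\in E(G)}c(W_e)+2\sum_{e\in R}c(W_e)\le2\left(1+\frac1k\right)c\cdot x.\qquad∎$$

**Lemma 3.5.** *Let $\Phi$ be $b$-bounded and put $\kappa=21b+99$. Let $\mathcal C$ be a set of at most $m$ clauses of $\Phi$, of which every assignment violates at least $\nu$. Then there is an integer metric $c$ with*
$$c\cdot x=SUBT(c)=2\kappa m,\qquad TOUR(c)\ge2\kappa m+2\nu.$$

*Proof.* Fix $C\in\mathcal C$. Call an edge of $G$ *relevant* to $C$ if it meets the node $a$ of the block of $C$, or if it equals $e_\xi$ for a variable $\xi$ of $C$. At most $8+3(b+2)$ links contain a relevant edge. Let $\mathcal F_C$ consist of $\{a\}$ and the seven sets of each of these links, so that $|\mathcal F_C|\le\kappa$. Concatenate the lists $\mathcal F_C$ and pad with copies of a singleton, to obtain a list $\mathcal F$ of exactly $\kappa m$ tight sets.

Put $\ell=\sum_{S\in\mathcal F}\chi^{\delta(S)}$. Let $c$ be the shortest-path distance in the support graph of $x$ with edge lengths $\ell$. Since $\ell$ is itself a metric, $c\ge\ell$, with equality on the support. Every point $y$ of the SEP polytope thus satisfies
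$$c\cdot y\ge\ell\cdot y\ge2\kappa m=\ell\cdot x=c\cdot x.$$
This proves the first claim.

Expand an optimal tour for $c$ into a closed walk in the support graph, using shortest paths. Let $y$ now denote its vector of edge multiplicities. Then
$$TOUR(c)=\sum_{S\in\mathcal F}y(\delta(S)),$$
and every term is even and at least 2. Declare $\xi$ true if the walk uses the first edge of $W_{e_\xi}$.

Suppose that all terms from $\mathcal F_C$ equal 2. By Lemma 3.2, for each relevant edge $e$ the outer edges of $W_e$ have a common multiplicity $s_e$. Both $s_e$ and $1-s_e$ are multiplicities, so $s_e\in\{0,1\}$. The four values at $a$ add up to 2, so the three spokes do not all have the same value. A spoke linked to $e_\xi$ has value $1-s_{e_\xi}$, and hence $C$ is satisfied.

Therefore at least $\nu$ of the lists $\mathcal F_C$ contribute a term of value at least 4. ∎

**From circuits to formulas.** We recall a standard encoding. The clause $(\eta,\eta,\zeta)$ expresses $\eta\ne\zeta$, so negated literals can be represented by auxiliary variables. Fix a reference variable $o$, and read a literal as true when it differs from $o$. Then $l_1\vee l_2\vee l_3$ holds exactly when some value of a fresh variable $\zeta$ satisfies both $(l_1,l_2,\zeta)$ and $(\neg\zeta,l_3,o)$.

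Apply this to the usual 3CNF description of a Boolean circuit $\Gamma$. We obtain a formula $\Phi_\Gamma$ of linear size with the following property: values of $o$ and of the input variables $\eta_i$ extend to a satisfying assignment if and only if $\Gamma$ accepts $(\eta_i\oplus o)_i$.

*Proof of Theorem 3.1.* We use the PCP theorem in the following form [7]. For some $\theta_0>0$, it is NP-hard to distinguish satisfiable 3CNF instances from those in which every assignment violates at least a fraction $\theta_0$ of the disjunctions, even when every variable occurs five times.

Represent each variable $\xi$ of such an instance as $\xi'\oplus\xi''$. For each disjunction, take the constant-size circuit $\Gamma$ that evaluates it from these pairs, and form $\Phi_\Gamma$ with its own reference and auxiliary variables. The reference variable cancels in $(\xi'\oplus o)\oplus(\xi''\oplus o)$. Hence values of the pairs extend to a solution of $\Phi_\Gamma$ exactly when the disjunction is true.

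Let $\Phi$ be the union of these formulas, and let $m$ be its number of clauses. For absolute constants $b$ and $\theta>0$, it is $b$-bounded, and it is NP-hard to distinguish whether $\Phi$ is satisfiable or every assignment violates at least $\theta m$ clauses.

Take $k=\lceil1/\varepsilon\rceil$ and $x=x(\Phi,k)$, which is a vertex by Lemma 3.3. In the first case, Lemma 3.4 applies to every metric and gives $H(x)\ge k/(k+1)\ge1-\varepsilon$. In the second case, divide the metric of Lemma 3.5 by its tour value. The result is feasible for OPT and has cost at most $\kappa/(\kappa+\theta)$. So we can take $\varepsilon_0=\theta/(\kappa+\theta)$. The hardness is strong, because $x$ is half-integer and the threshold $r$ can be a constant.

It remains to show membership in NP. Both problems are linear programs in the $|E|$ variables $c_e$. For OPT, the additional constraints are $c\cdot(y-x)\ge0$ for all vertices $y$, and they can be separated by solving the SEP. By LP duality, the optimum is unchanged if we keep only a suitable set of at most $|E|$ tour constraints. These tours form the certificate, since the remaining program is solvable in polynomial time [10]. ∎

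We remark that $\varepsilon$ cannot be replaced by 0 unless P = NP. A fractional vertex is strictly separated from all tours by some linear function, and adding a large constant to every coefficient turns this function into a metric. Thus a vertex has $H(x)=1$ exactly when it is a tour.

## 4 A lifting procedure for generating vertices

We now compare the approximability of H-OPT with that of the TSP itself.

**Theorem 4.1.** *Fix rational numbers $\rho\ge1$ and $\varepsilon>0$.*

- *(i) Suppose that H-OPT restricted to vertices has a $\rho$-approximation. Then, for a rational metric $d$ and a rational $\beta>0$, one can distinguish $TOUR(d)\le\beta$ from $TOUR(d)>(\rho+\varepsilon)\beta$ in polynomial time. The same follows from a $\rho$-approximation for IH-OPT on vertices, with $\Delta$ in unary.*
- *(ii) If the Metric TSP has a $\rho$-approximation, then H-OPT has a $(\rho+\varepsilon)$-approximation.*

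Distinguishing $TOUR(d)\le\beta$ from $TOUR(d)>\rho\beta$ is NP-hard for every $\rho<111/110$, by the gap reduction of Nagda, Raghavan and Thakurta [16]. The preceding constants were $123/122$ [13] and $117/116$ [6].

**Corollary 4.2.** *Unless P = NP, neither H-OPT nor IH-OPT has a $\rho$-approximation on vertices for any $\rho<111/110$.*

Part (ii) is an application of approximate separation, in the spirit of Carr and Vempala [4]. The main work is in part (i), where the algorithm may be called only on vertices. The next lemma removes this obstacle. Its output has the shape of the fundamental points of Carr and Vempala [5] (see also [2]): the support is cubic, and the fractional edges form a Hamiltonian cycle. Their reduction ensures that the gap does not decrease. We also need it not to increase, and for this we first blow up the nodes.

**Lemma 4.3.** *Let $x\in P^n_{SEP}$, let $Q$ be a positive integer with $Qx$ integral, and let $k\ge3$ be an integer. In time polynomial in $n,Q,k$ one can construct a vertex $x'$ of $P_{SEP}^{N}$, where $N=2nQk^2$, such that*
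$$\min\{H(x),\,1-3/k\}\le H(x')\le H(x).\tag{2}$$
*Moreover, any rational feasible solution $c'$ of H-OPT$(x')$ can be converted in polynomial time into a feasible solution $\hat c$ of H-OPT$(x)$ with $\hat c\cdot x\le(1+4/k)\,c'\cdot x'$.*

*Proof.* *Construction.* Let $D$ be the multigraph on $V\times\{1,\dots,k\}$ with $Qx_{uv}$ parallel edges between $(u,i)$ and $(v,j)$, for all $u\ne v$ and all $i,j$. We call its nodes *stations*. It is connected and $2Qk$-regular. Fix an Euler tour of $D$, and put $t=1/(Qk^2)$.

The $N$ new nodes are the ends of the edges of $D$. Let $V_v$ be the set of the $2Qk^2$ ends at the stations $(v,\cdot)$. The support of $x'$ has three kinds of edges.

- The two ends of an edge of $D$ are joined by a *light* edge, of value $t$.
- The two ends used in one passage of the Euler tour through a station are joined by an edge of value $1-t$.
- On each $V_v$, add a perfect matching of edges of value 1 that completes the edges of value $1-t$ to a single cycle $C_v$ through $V_v$. Choose it so that the ends at each station $s$ form a subpath $P_s$ of $C_v$.

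The edges of the first two kinds alternate along a Hamiltonian cycle. Every light edge joins two different sets $V_u,V_v$, and the total value between these sets is $k^2Qx_{uv}t=x_{uv}$.

*Feasibility.* Every node has degree $t+(1-t)+1=2$. A cut that contains no edge of the cycles $C_v$ has the value of a cut of $x$. A cut that contains at least four such edges has value at least $4(1-t)\ge2$.

Any other cut contains exactly two such edges, both on one cycle $C_v$. Suppose that $r$ of these two have value $1-t$, and that $l$ light edges cross. The cut has value $2+(l-r)t$. The number $l+r$ is even, because the fractional edges form a cycle. As $r\le2$, it suffices to show $l\ge1$.

The support of $x$ stays connected after deleting $v$, since each component would send weight at least 2 to $v$. The sets $V_u$ with $u\ne v$ are not split by the cut. If $l=0$, they therefore all lie on one side. But then the light edge at any node of $V_v$ on the other side crosses the cut, a contradiction.

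*Extremality.* Let $y\in P^N_{SEP}$ vanish outside the support of $x'$ and keep its tight sets tight. The two ends of an edge of value 1 form a tight set, so $y=1$ on these edges. By the degree equations, $y$ has a common value $\tau$ on the light edges and value $1-\tau$ on the other fractional edges. Tightness of $V_v$ gives $2Qk^2\tau=2$. Hence $\tau=t$ and $y=x'$.

*The upper bound in (2).* Let $c$ be feasible for H-OPT$(x)$. Define $c'$ to be $c_{uv}$ between $V_u$ and $V_v$, and 0 inside each $V_v$. This is a metric with $c'\cdot x'=c\cdot x$. Every tour projects to a closed walk through $V$ of the same cost, so $c'$ is feasible by (F1).

*Converting solutions.* Let $c'$ be feasible for H-OPT$(x')$, and put
$$A=t\sum_{e\text{ light}}c'_e,\qquad L=\sum_{v\in V}c'(C_v).$$
Then $c'\cdot x'\ge A+(1-t)L$. Choose one end $r_s$ at each station $s$. If an edge of $D$ joins $s$ and $s'$ and has light edge $e$, then
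$$c'(r_s,r_{s'})\le c'_e+c'(P_s)+c'(P_{s'}).$$
Summing over the edges of $D$, with multiplicity, gives
$$t\sum_{ss'\in E(D)}c'(r_s,r_{s'})\le A+2Qkt\,L=A+\frac{2L}{k}.\tag{3}$$

Choose $i_v\in\{1,\dots,k\}$ uniformly and independently for each $v\in V$. Define a metric on $V$ by $c_{uv}=c'(r_{(u,i_u)},r_{(v,i_v)})$. The expectation of $c\cdot x$ is exactly the left side of (3). Fixing the indices one at a time by conditional expectations, we find in polynomial time a choice with
$$c\cdot x\le A+2L/k.$$
An optimal tour through the chosen ends, together with all cycles $C_v$, forms a closed walk through all $N$ nodes. Hence
$$1\le TOUR(c')\le TOUR(c)+L.$$

Let $h=\min\{H(x),1-3/k\}$. By (F2),
$$h\le h\,TOUR(c)+hL\le c\cdot x+hL\le A+(1-1/k)L\le c'\cdot x'.$$
This proves the lower bound in (2). Finally, $\hat c=c+(L/2)\sigma$ is feasible by (F2), and
$$\hat c\cdot x\le A+(1+2/k)L\le(1+4/k)\bigl(A+(1-t)L\bigr)\le(1+4/k)\,c'\cdot x',$$
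where we used $t\le1/k^2$. ∎

In particular, if $x$ is rational and $H(x)<1$, then $H(x')=H(x)$ for all large $k$. To keep $N$ polynomial, we round $x$ before lifting it.

**Lemma 4.4.** *Suppose that H-OPT has a $\rho$-approximation on vertices, and fix $\gamma\in(0,1)$. Given any rational $x\in P^n_{SEP}$ with $n\ge5$, one can compute in polynomial time a metric $c\in[0,1]^E$ with $TOUR(c)\ge1$ and $c\cdot x\le\rho H(x)+\gamma$. The encoding length of $c$ is bounded by a polynomial in $n$ alone.*

*Proof.* Put $k=\lceil7\rho n/\gamma\rceil$ and $q=kn^2$. Let $\bar u\in P^n_{SEP}$ have all entries equal to $2/(n-1)$, and let $x^\circ=(1-1/k)x+\bar u/k$. For $2\le|S|\le n-2$ we have $\bar u(\delta(S))\ge3$, so $x^\circ(\delta(S))\ge2+1/k$.

The system
$$\lfloor qx^\circ_e\rfloor\le w_e\le\lceil qx^\circ_e\rceil\quad(e\in E),\qquad w(\delta(v))=2q\quad(v\in V)$$
is satisfied by $qx^\circ$. To find a half-integer solution $w$, solve the corresponding totally unimodular system on the bipartite double cover and average the two copies of each edge. Put $\tilde x=w/q$. Then $\|\tilde x-x^\circ\|_1\le1/k$, so $\tilde x\in P^n_{SEP}$. Since $\|x^\circ-x\|_1\le2n/k$, we also have $\|\tilde x-x\|_1\le3n/k$.

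Lift $\tilde x$ by Lemma 4.3 with $Q=2q$, and run the approximation on the resulting vertex. Convert its answer back and truncate the entries at 1. By (F2) and (F3), the result $c$ is feasible and satisfies
$$c\cdot x\le\Bigl(1+\frac4k\Bigr)\rho H(\tilde x)+\frac{3n}k\le\rho H(x)+\frac{4\rho+3\rho n+3n}{k}\le\rho H(x)+\gamma.$$
It is computed in polynomial time from $\tilde x$, whose encoding length is polynomial in $n$. ∎

**A cutting-plane loop.** We use a standard minimum-norm iteration. Fix a rational $\gamma>0$. Let $X_0\subseteq[0,1]^E$ be a polytope with an explicit extended formulation of polynomial size. For $j=0,1,\dots$, do the following.

1. If $X_j$ is empty, *reject*. Otherwise, compute its point $y_j$ of least Euclidean norm.
2. Apply a given polynomial-time routine to $y_j$, obtaining a vector $g_j\in[0,1]^E$.
3. If $g_j\cdot y_j\ge1-\gamma$, *accept* $y_j$. Otherwise, set $X_{j+1}=\{y\in X_j: g_j\cdot y\ge1\}$.

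Whenever $y_{j+1}$ exists, $g_j\cdot(y_{j+1}-y_j)>\gamma$. The minimality of $y_j$ and the Cauchy–Schwarz inequality give
$$\|y_{j+1}\|_2^2\ge\|y_j\|_2^2+\|y_{j+1}-y_j\|_2^2\ge\|y_j\|_2^2+\gamma^2/|E|.$$
Squared norms are at most $|E|$, so there are $O(|E|^2/\gamma^2)$ rounds. Rational convex quadratic programs can be solved exactly in polynomial time [14]. The loop is therefore polynomial if the encoding lengths of the vectors $g_j$ have a common polynomial bound.

*Proof of Theorem 4.1.* Let $\gamma$ be the reciprocal of a sufficiently large integer.

(i) We may assume $n\ge5$. Run the loop on $X_0=\{x\in P^n_{SEP}:d\cdot x\le\beta\}$, described by the usual flow formulation, with the routine of Lemma 4.4. Every tour satisfies every added inequality. So the loop accepts if $TOUR(d)\le\beta$. Conversely, if it accepts a point $x$, then $\rho H(x)+\gamma\ge1-\gamma$. By (F2),
$$TOUR(d)\le\frac{d\cdot x}{H(x)}\le\frac{\rho\beta}{1-2\gamma}\le(\rho+\varepsilon)\beta.$$

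For IH-OPT, let $x$ be a vertex on $n$ nodes and let $c^*$ be optimal for H-OPT$(x)$. Rounding $\Delta c^*$ up entrywise preserves the triangle inequalities. Since $x(E)=n$, we get $\text{IH-OPT}(x,\Delta)\le\Delta H(x)+n$. Take $\Delta=n/\gamma$ and divide a $\rho$-approximate integer solution by $\Delta$. As $H(x)\ge2/3$, this is a $\rho(1+3\gamma/2)$-approximation for H-OPT, and the previous argument applies with this ratio.

(ii) The TSP algorithm extends to metrics with zero distances, by merging nodes at distance zero. For $\beta=\gamma,2\gamma,\dots,1$, run the loop on
$$X_0=\{c\in[0,1]^E:\ c\text{ metric},\ c\cdot x\le\beta\}.$$
The routine returns the incidence vector of a $\rho$-approximate tour for the current metric.

If $\beta\ge H(x)$, an optimal solution in $[0,1]^E$ is never cut off, so the loop accepts. The first accepted metric $c$ therefore satisfies $c\cdot x\le H(x)+\gamma$ and $TOUR(c)\ge(1-\gamma)/\rho$. Then $\rho c/(1-\gamma)$ is feasible, and its cost is at most
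$$\rho\,\frac{1+3\gamma/2}{1-\gamma}\,H(x)\le(\rho+\varepsilon)H(x).\qquad∎$$

## 5 The Integer Heuristic-OPT Problem

For even $\Delta$, the metric $(\Delta/2)\sigma$ is a trivial solution of IH-OPT, of cost $\Delta$. We show that it is $\Sigma_2^p$-complete to decide whether a better one exists.

**Theorem 5.1.** *Given a vertex $x$, a positive integer $\Delta$ and a rational $B$, deciding whether $\text{IH-OPT}(x,\Delta)\le B$ is $\Sigma_2^p$-complete under many-one reductions. It is already $\Sigma_2^p$-hard to distinguish $\text{IH-OPT}(x,\Delta)\le\Delta-2$ from $\text{IH-OPT}(x,\Delta)=\Delta$ when $x$ is a half-integer vertex and $\Delta$ is even and written in unary.*

A cheap integer metric can activate only a few clauses. By Lemmas 3.4 and 3.5, IH-OPT thus detects small unsatisfiable subformulas, up to a constant factor in their size. We first prove the required hardness of that task. It is a variant of a result of Umans [19] on succinct set cover, and the idea of creating the gap with a code-like set system is his. We include an elementary proof of the version needed here.

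**Lemma 5.2.** *Fix an integer $\mu\ge1$. Given a 5-bounded formula $\Phi$ and a positive integer $m$ in unary, it is $\Sigma_2^p$-hard to distinguish the following cases:*

- *(a) some set of at most $m$ clauses is unsatisfiable;*
- *(b) every set of at most $\mu m$ clauses is satisfiable.*

*Proof.* Let $\varphi(s,w)$ be a Boolean expression, where $s\in\{0,1\}^p$ and $p\ge1$. Call $w$ a *witness* for $s$ if $\varphi(s,w)$ is true. Deciding whether some $s$ has no witness is $\Sigma_2^p$-complete [18].

*A set system.* Put $M=4\mu p$, and choose a prime $q$ with $Mp<q\le2Mp$. Let $U=\{1,\dots,p\}\times\mathbb F_q^2$. For a binary string $s$ of length $j$, where $1\le j\le p$, define
$$Z(s)=\Bigl\{\Bigl(j,\ \lambda,\ \sum_{i=1}^js_i\lambda^{i-1}\Bigr):\lambda\in\mathbb F_q\Bigr\}.$$
A set $Y\subseteq U$ *covers* $s$ if it contains $Z(s')$ for every nonempty prefix $s'$ of $s$, including $s$ itself.

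The sets $Z(s)$ have size $q$, and two of them share fewer than $p$ elements. Any $M$ of them thus have a union of size at least $Mq-\binom M2p>Mq/2$. Hence a set $Y$ with $|Y|\le Mq/2=2\mu pq$ covers fewer than $M$ strings of each length. These strings can be listed in polynomial time, by extending the covered prefixes one bit at a time.

We can therefore construct a polynomial-size circuit $\Gamma$ whose input consists of the indicator bits $(\eta_i)_{i\in U}$ of a set $Y$ and strings $w_1,\dots,w_M$. It accepts exactly when $|Y|\le2\mu pq$ and every string of length $p$ covered by $Y$ has a witness among $w_1,\dots,w_M$.

*The formula.* Start from $\Phi_\Gamma$, with reference variable $o$. Replace each occurrence of a variable by a separate copy. For every $i\in U$, add one spare copy $\eta_i^*$ of $\eta_i$ and one spare copy $o_i^*$ of $o$. List the copies of each variable in some order, and force consecutive copies $\eta,\eta'$ to agree by the clauses $(\eta,\eta,\zeta)$ and $(\zeta,\zeta,\eta')$, with $\zeta$ fresh. Call the result $\Phi_0$, and let $m_0$ be its number of clauses.

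Put $T=2m_0+1$. For every $i\in U$, add a *chain* of $T$ clauses
$$(\zeta_0,\zeta_0,\zeta_1),\ (\zeta_1,\zeta_1,\zeta_2),\ \dots,\ (\zeta_{T-1},\zeta_{T-1},\zeta_T),$$
where $\zeta_0=\eta_i^*$, $\zeta_T=o_i^*$, and the other variables are fresh. Since $T$ is odd, the complete chain expresses $\eta_i^*\ne o_i^*$, that is, $i\in Y$. A chain with a missing clause can be satisfied for any values of its two ends. The resulting formula $\Phi$ is 5-bounded. Set $m=(pq+1)T$.

*Correctness.* Suppose that some $s$ has no witness. Take $\Phi_0$ and the chains of the $pq$ elements needed to cover $s$. These are at most $m$ clauses. A satisfying assignment would give an input accepted by $\Gamma$ in which $Y$ covers $s$, which is impossible. So (a) holds.

Suppose instead that every $s$ has a witness. A set of at most $\mu m$ clauses contains at most $\mu(pq+1)\le2\mu pq$ complete chains. Let $Y$ be the set of their indices. Choose witnesses for the fewer than $M$ strings of length $p$ that $Y$ covers. Then $\Gamma$ accepts, so we can satisfy $\Phi_0$ and all the complete chains. The incomplete chains can then be satisfied as well. So (b) holds. ∎

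*Proof of Theorem 5.1.* By (F3), it suffices to consider costs in $\{0,\dots,\Delta\}$. The question is whether there exists such a metric $c$ with $c\cdot x\le B$ for which all tours cost at least $\Delta$. This is a $\Sigma_2^p$ condition.

For hardness, let $\kappa=204$, the constant of Lemma 3.5 for $b=5$. Take $(\Phi,m)$ from Lemma 5.2 with $\mu=4\kappa+3$, and set
$$\Delta=2\kappa m+2,\qquad x=x(\Phi,2\Delta).$$
In case (a), Lemma 3.5 with $\nu=1$ gives a feasible integer metric of cost $\Delta-2$.

In case (b), suppose that a feasible integer metric $c$ has $c\cdot x<\Delta$. Since $x$ is half-integer, $c\cdot x\le\Delta-\frac12$. Therefore
$$\sum_{e\in E(G)}c(W_e)=2\,c\cdot x\le4\kappa m+3\le\mu m.$$
By integrality, each active clause contributes at least 1 to this sum. So there are at most $\mu m$ active clauses, and they are simultaneously satisfiable. Lemma 3.4 now gives
$$TOUR(c)\le\Bigl(1+\frac1{2\Delta}\Bigr)\Bigl(\Delta-\frac12\Bigr)<\Delta,$$
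a contradiction. Hence the trivial solution, of cost $\Delta$, is optimal. ∎

We remark that $\Delta$ must be part of the input. An optimal metric has $c\cdot x\le\Delta+1$, and its entries can be taken to be at most $\Delta$. Group the nodes into classes at mutual distance zero. Edges between classes cost at least 1, so there are at most $\Delta+1$ classes, each with cut value at most $\Delta+1$. All cuts within a fixed factor of the minimum can be listed in polynomial time [15]. For each fixed $\Delta$, trying all choices of classes and distances thus solves IH-OPT in polynomial time, with an exponent that grows with $\Delta$.

## 6 Conclusions

We have classified the three problems on the inputs for which they were designed. On half-integer vertices, OPT and H-OPT are NP-complete and hard to approximate, while IH-OPT is $\Sigma_2^p$-complete. In particular, unless the polynomial hierarchy collapses, no polynomial-time algorithm solves IH-OPT even with free calls to an exact TSP solver and to a solver for explicitly given integer linear programs. For H-OPT, an exact TSP solver suffices, since it separates the tour constraints.

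Two questions remain. The constant $\varepsilon_0$ has not been optimized, and Corollary 4.2 concerns finding solutions on general vertices. We do not know whether the full TSP hardness ratio also holds for estimating the value of H-OPT on half-integer vertices. Second, Theorem 4.1 places the approximation threshold of H-OPT between the thresholds for estimating the length of a shortest tour and for finding a short tour. Its numerical value is open, as are those two.
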